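# HIGH DIMENSIONAL ROBUST CLASSIFICATION: A SHORT PROOF BY COMPARISON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives a short and complete proof of Couillet's theorems on the isolated eigenvalues and eigenvectors of the robust kernel matrix of an elliptical mixture. Maronna's implicit weights are trapped between two deterministic barriers, the noise edge is obtained from one Gaussian comparison, and the resolvent is reduced to its diagonal by random sign changes. The eigenvalues can then be counted, and the eigenvectors written down, directly. No moment or tail condition is placed on the noise amplitudes, and all limits hold almost surely.

*Index Terms*— Random matrix theory; robust statistics; spiked models.

## 1. INTRODUCTION

Under impulsive noise, the dominant eigenvectors of a Gram matrix follow a few large observations and ignore the classes. Couillet [1] proposed to reweight the observations by means of Maronna's estimator of scatter [2]. He stated three theorems on the resulting kernel: a limit for the weights, a phase transition for the eigenvalues, and a formula for the eigenvectors. Their proofs were postponed, and we know of no published version.

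The closest proofs are those of Couillet, Pascal and Silverstein [3] for centered data, and of Couillet [4] for a low rank signal in elliptical noise. Both need noise amplitudes of finite mean, as well as a condition tying their tail to the weight function. This excludes the Cauchy tails simulated in [1]. Later works treat regularized estimators [5] or centered light-tailed data [6]. Once the weights are controlled, the usual treatment of spiked models [4, 7] goes through a determinant equation and limits of bilinear forms of the resolvent. To reach the exact phase transition, it also needs the Bai–Silverstein theorem on the absence of eigenvalues outside the support [8].

The objective of this article is to prove all three theorems with three short arguments in place of this machinery.

- *Barriers.* We evaluate the fixed-point map only at deterministic weights, where the samples are independent, and show that it points inward on both sides of the claimed limit. The underlying order argument is due to Yates [9], and [3] uses one distant barrier to prove existence. Here two nearby barriers give existence and the limit together, with no truncation of the amplitudes.
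- *Gaussian comparison.* The Sudakov–Fernique and Cauchy–Schwarz inequalities give the exact edge, so that [8] is not needed. This adapts the classical Chevet–Gordon bound (see [10]), which has recently been used for sharp edges in related models [11, 12].
- *Sign symmetry.* After separating signal rows from noise rows, as in Paul [13], we only apply the resolvent to vectors with small entries. Random signs then remove its off-diagonal part.

The outside inputs are the Marčenko–Pastur law, which defines the quantities in the statements, and the standard inequalities listed in Section 4.1.

## 2. MODEL AND PRELIMINARY RESULTS

The indices $1,\dots,n$ are split into a fixed number $k$ of classes $\mathcal C_a$, of sizes $n_a$. The data $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ are
$$x_i=\mu_a+\sqrt{\tau_i}\,C^{1/2}w_i,\qquad i\in\mathcal C_a .$$
Here $C\succ0$, and the $w_i$ are independent and uniform on the sphere of radius $\sqrt p$. The $\tau_i>0$ are deterministic or independent of $W=[w_1,\dots,w_n]$. We let $p/n\to c\in(0,1)$, with each $n_a/n$ bounded away from zero.

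Let $u:[0,\infty)\to(0,\infty)$ be nonincreasing, with $\varphi(t)=tu(t)$ strictly increasing to a limit $\varphi_\infty\in(1,1/c)$. Then $u$ is continuous on $(0,\infty)$, and we take $u(0)=u(0^+)$. The kernel is $K=\frac1nD^{1/2}X^{\mathsf T}XD^{1/2}$, where $D=\operatorname{diag}(d_i)$ solves
$$d_i=u\Big(\tfrac1p\,x_i^{\mathsf T}\big(\tfrac1nXDX^{\mathsf T}\big)^{-1}x_i\Big),\qquad 1\le i\le n. \tag{1}$$

The function $g(t)=t/(1-c\varphi(t))$ is an increasing bijection of $[0,\infty)$. Put $v=u\circ g^{-1}$ and $\psi(y)=yv(y)$. Since $\psi\circ g=\varphi/(1-c\varphi)$, the function $\psi$ is increasing and bounded, and
$$g^{-1}(y)=\frac{y}{1+c\psi(y)},\qquad \varphi(g^{-1}(y))=\frac{\psi(y)}{1+c\psi(y)}. \tag{2}$$
The function
$$\Phi_n(s)=\frac1n\sum_{i=1}^n\varphi(g^{-1}(s\tau_i))$$
increases continuously from $0$ to $\varphi_\infty$. Let $\gamma_n$ be the solution of $\Phi_n(\gamma_n)=1$. We use the following non-degeneracy condition.

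**(A)** *For some $\eta>0$ and all large $n$, each class has at least $\eta n$ indices with $\eta\le\tau_i\gamma_n\le1/\eta$.*

It holds whenever the empirical laws of the $\tau_i$ are tight in $(0,\infty)$, since $\gamma_n$ then stays in a compact subset of $(0,\infty)$. In particular, it holds almost surely for i.i.d. $\tau_i$ with an arbitrary law $\mathcal T$. In that case, the law of large numbers and monotonicity give $\gamma_n\to\gamma$, where $\int\varphi(g^{-1}(t\gamma))\,\mathcal T(dt)=1$.

**Theorem 1 (Weights)** *Under (A), almost surely, (1) has a unique solution for all large $n$, and*
$$\max_{1\le i\le n}\Big|\frac{d_i}{v(\tau_i\gamma_n)}-1\Big|\to0 .$$
*In particular, $\max_i|d_i-v(\tau_i\gamma_n)|\to0$. For i.i.d. $\tau_i$, one may replace $\gamma_n$ by $\gamma$.*

No bound on $C$ or on the means is needed here. For the spectral results, the $\tau_i$ are i.i.d. with law $\mathcal T$, $\|\mu_a\|=O(1)$ and $C=I_p$ (see Remark 1). Set
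$$\sigma(t)=tv(t\gamma),\qquad \sigma_i=\sigma(\tau_i),\qquad \Sigma=\operatorname{diag}(\sigma_i),\qquad V=\operatorname{diag}(v(\tau_i\gamma)).$$
The function $\sigma$ is bounded because $\psi$ is.

We use the Marčenko–Pastur law in the following form [14]. If $G$ is a $p'\times n$ standard Gaussian matrix independent of $\Sigma$, and $p'/n\to c$, then the spectral measure of $\frac1nG\Sigma G^{\mathsf T}$ almost surely converges weakly to a law $\mathcal K$. Its Stieltjes transform $m(z)=\int(t-z)^{-1}\mathcal K(dt)$ satisfies
$$z=-\frac1{m(z)}+\int\frac{\sigma(t)\,\mathcal T(dt)}{1+cm(z)\sigma(t)},\qquad \Im z>0. \tag{3}$$
Let $x_+=\sup\operatorname{supp}\mathcal K$, which is finite since $\sigma$ is bounded. On $(x_+,\infty)$, $m$ is negative and increases to $0$.

## 3. MAIN RESULTS

Let $M=[\mu_1,\dots,\mu_k]$ and $N=\operatorname{diag}(n_a)$, and let $J\in\mathbb R^{n\times k}$ have the class indicators as columns. Denote by $(\lambda_j,\mathbf u_j)$ the eigenpairs of $K$ and by $(\ell_j,\mathbf v_j)$ those of $\frac1nN^{1/2}M^{\mathsf T}MN^{1/2}$, with decreasing eigenvalues and orthonormal eigenvectors. Put $\ell_j=0$ for $j>k$. The $\ell_j$ are bounded but need not converge.

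For $x>x_+$, define
$$\theta(x)=-\int\frac{m(x)v(t\gamma)\,\mathcal T(dt)}{1+cm(x)\sigma(t)},\qquad\text{so that}\qquad \theta'(x)=-m'(x)\int\frac{v(t\gamma)\,\mathcal T(dt)}{(1+cm(x)\sigma(t))^2}.$$
Lemma 3 below shows that the denominators are positive and bounded away from zero. Thus $\theta$ decreases strictly to $0$. Set $\ell_+=\lim_{x\downarrow x_+}1/\theta(x)$ and define the continuous function
$$\rho(\ell)=\begin{cases}\theta^{-1}(1/\ell),&\ell>\ell_+,\\ x_+,&\ell\le\ell_+.\end{cases}$$

**Theorem 2 (Eigenvalues and Phase Transition)** *For each fixed $j$, almost surely, $\lambda_j-\rho(\ell_j)\to0$. Consequently:*

1. *If $x>x_+$ and the numbers $\ell_j\theta(x)$ stay away from $1$, then $\#\{j:\lambda_j>x\}=\#\{j:\ell_j\theta(x)>1\}$ for all large $n$.*
2. *One has $\liminf\lambda_j>x_+$ if and only if $\liminf\ell_j>\ell_+$. In that case, $\theta(\lambda_j)=1/\ell_j+o(1)$.*

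For the eigenvectors, put $\mathbf s_j=JN^{-1/2}\mathbf v_j$ and
$$R(x)=(I_n+cm(x)\Sigma)^{-1},\qquad \zeta(x)=\frac{m(x)}{x\theta'(x)},\qquad \bar{\mathbf u}_j=\sqrt{\zeta(\lambda_j)}\,R(\lambda_j)V^{1/2}\mathbf s_j .$$

**Theorem 3 (Eigenvectors)** *Let $\mathcal I\subset\{1,\dots,k\}$ be such that the $\ell_j$, $j\in\mathcal I$, stay away from $[0,\ell_+]$ and from the $\ell_l$, $l\notin\mathcal I$. Let $\Pi=\sum_{j\in\mathcal I}\mathbf u_j\mathbf u_j^{\mathsf T}$. For deterministic unit vectors $\mathbf a,\mathbf a'\in\mathbb R^n$, almost surely,*
$$\mathbf a^{\mathsf T}\Pi\,\mathbf a'=\sum_{j\in\mathcal I}\mathbf a^{\mathsf T}\bar{\mathbf u}_j\bar{\mathbf u}_j^{\mathsf T}\mathbf a'+o(1). \tag{4}$$
*In particular,*
$$N^{-1/2}J^{\mathsf T}\Pi JN^{-1/2}=\sum_{j\in\mathcal I}\zeta(\lambda_j)\left(\int\frac{\sqrt{v(t\gamma)}\,\mathcal T(dt)}{1+cm(\lambda_j)\sigma(t)}\right)^2\mathbf v_j\mathbf v_j^{\mathsf T}+o(1). \tag{5}$$

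For $\mathcal I=\{j\}$, these are the two formulas of [1, Theorem 3]. Larger sets cover multiple eigenvalues, for which a single eigenvector is not determined. The coefficients in (5) stay away from zero. This is the non-trivial classification asserted in [1, Theorem 2] above the threshold $\ell_+$.

**Remark 1 (On the hypotheses)** *We read the assumption "$n_a/n=O(1)$" of [1] as saying that the proportions are of order one. Three further conditions are not written in [1], but its statements fail without them.*

- *If $\varphi_\infty\le1$, then $\gamma_n$ does not exist.*
- *The spectral formulas of [1] concern $C=I_p$. They do not involve $C$, whereas for $M=0$, doubling $C$ leaves $D$ unchanged and doubles $K$.*
- *Condition (A) is automatic in the setting of Theorems 2 and 3. For completely arbitrary deterministic $\tau_i$, even the additive conclusion of Theorem 1 is false (Remark 2).*

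## 4. PROOFS

### 4.1. Tools

We condition on the $\tau_i$. In the i.i.d. case, almost surely, they all lie in $\operatorname{supp}\mathcal T$ and their empirical law in each class tends to $\mathcal T$. We fix such a realization. All $o(\cdot)$ and $O(\cdot)$ terms are almost sure and uniform in the sample index $i$. They come from the Borel–Cantelli lemma and the following facts.

**(F1)** *Hanson–Wright [15].* Let $\xi$ be a vector of independent standard Gaussians or of independent symmetric signs, and let $A$ be a fixed square matrix. For an absolute constant $\kappa_0>0$ and all $t\ge1$,
$$\mathbb P\big(|\xi^{\mathsf T}A\xi-\operatorname{tr}A|>t\|A\|_F\big)\le2e^{-\kappa_0t}.$$
We always take $t=\log^2n$, which allows union bounds over $i$.

**(F2)** *Extreme singular values [10, Theorem II.13].* For $n'\ge p$, all singular values of a $p\times n'$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt{n'}$, with probability at least $1-2e^{-t^2/2}$.

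**(F3)** *Sudakov–Fernique and concentration [16].* If two centered continuous Gaussian processes on a compact set satisfy $\mathbb E(U_s-U_t)^2\le\mathbb E(U'_s-U'_t)^2$ for all $s,t$, then $\mathbb E\max U\le\mathbb E\max U'$. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.

Write $w_i=\sqrt p\,\omega_i/\|\omega_i\|$, with $G=[\omega_1,\dots,\omega_n]$ standard Gaussian. By (F1) and (F2),
$$\|\omega_i\|^2/p=1+o(1),\qquad \|G\|=O(\sqrt n),\qquad \|W-G\|=o(\sqrt n). \tag{6}$$
The usual leave-one-out estimate will serve twice.

**Lemma 1 (Quadratic Forms)** *Let $A,A_1,\dots,A_n$ be random symmetric $p\times p$ matrices, with $A_i$ independent of $\omega_i$ and $\operatorname{rank}(A-A_i)\le1$. If $\|A^{-1}\|$ and $\|A_i^{-1}\|$ are $O(1)$, then*
$$\tfrac1p\,\omega_i^{\mathsf T}A_i^{-1}\omega_i=\tfrac1p\operatorname{tr}A^{-1}+o(1).$$

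*Proof.* By (F1), conditionally on $A_i$, the left side is $\frac1p\operatorname{tr}A_i^{-1}+O(p^{-1/2}\log^2n)$. The matrix $A_i^{-1}-A^{-1}$ has rank at most one and bounded norm, hence bounded trace. ∎

### 4.2. The weights

For $e\in(0,\infty)^n$, put
$$S(e)=\frac1n\sum_le_lx_lx_l^{\mathsf T},\qquad q_i(e)=\frac1p\,x_i^{\mathsf T}S(e)^{-1}x_i,\qquad F_i(e)=u(q_i(e)).$$
Almost surely, the $x_i$ are nonzero and span $\mathbb R^p$, so that $q_i(e)>0$ is well defined. Equation (1) reads $d=F(d)$. Taking the trace of $S(e)^{-1}S(e)$ gives
$$\frac1n\sum_ie_iq_i(e)=1. \tag{7}$$
Inequalities between vectors are understood entrywise.

**Lemma 2 (Barriers)** *If $e^-\le F(e^-)$ and $F(e^+)\le e^+$, then $F$ has a unique fixed point $d$, and $e^-\le d\le e^+$.*

*Proof.* The map $F$ is continuous and order preserving. Since $q(\beta e)=q(e)/\beta$ and $\varphi$ is strictly increasing, $F(\beta e)<\beta F(e)$ for $\beta>1$. If $\beta=\max_ie_i^-/e_i^+$ exceeded $1$, we would get
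$$e^-\le F(e^-)\le F(\beta e^+)<\beta F(e^+)\le\beta e^+,$$
which is false at a maximizing index. So $e^-\le e^+$, and the iterates of $e^-$ increase to a fixed point below $e^+$. The same comparison, applied to two fixed points, gives uniqueness. ∎

*Proof of Theorem 1.* The map $F$ is unchanged when the data are multiplied by $\sqrt{\gamma_n}\,C^{-1/2}$. We may therefore assume $C=I_p$ and $\gamma_n=1$, with arbitrary means. Fix $s>0$, $s\ne1$, and take the deterministic weights
$$e_i=v(s\tau_i)=u(t_i),\qquad t_i=g^{-1}(s\tau_i).$$
The ratios $t_i/\tau_i$ are bounded above and away from zero, and $e_i(1+\tau_i)=O(1)$. Write $S=S(e)$ and $S_i=S-\frac1ne_ix_ix_i^{\mathsf T}$.

*Step 1: $\|S_i^{-1}\|=O(1)$ and $\mu_a^{\mathsf T}S_i^{-1}\mu_a=O(1)$.* Choose $\varepsilon>0$ with $\delta:=\varphi(g^{-1}(\varepsilon))<1-c\varphi_\infty$, and let $L=\{l:\tau_l\ge\varepsilon\}$. From $\Phi_n(1)=1$ we get $|L|/n\ge(1-\delta)/\varphi_\infty>c$.

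Let $P_i$ be the orthogonal projector onto the vectors $y\in\mathbb R^n$ that are supported in $L\setminus\{i\}$ and satisfy $\sum_{l\in\mathcal C_a}y_l/\sqrt{\tau_l}=0$ for all $a$. It has rank at least $|L|-k-1$, and it removes the means: $X\operatorname{diag}(\tau_l^{-1/2})P_i=WP_i$. Since $e_l\tau_l\ge\psi(s\varepsilon)/s$ on $L$,
$$S_i\succeq\frac{\psi(s\varepsilon)}{sn}\,WP_iW^{\mathsf T}.$$
Apply (F2) to the restriction of $G$ to the range of $P_i$, and use (6). This gives a constant $\kappa>0$ such that $S\succeq S_i\succeq\kappa I_p$ for all $i$ and all large $n$.

Next, sum the inequalities $\mu_a\mu_a^{\mathsf T}\preceq2x_lx_l^{\mathsf T}+2\tau_lw_lw_l^{\mathsf T}$ over $l\in\mathcal C_a\setminus\{i\}$, with weights $e_l/n$. The total weight is bounded below by (A). Hence $\mu_a\mu_a^{\mathsf T}\preceq O(1)(S_i+I_p)\preceq O(1)S_i$, which is the second bound.

*Step 2: evaluation of $q(e)$.* Put $\alpha=\frac1{sp}\operatorname{tr}S^{-1}=O(1)$. The matrix $S_i$ is independent of $\omega_i$. Use Lemma 1 and (6) for the noise term, and Step 1 with Cauchy–Schwarz for the terms containing the mean. This yields
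$$\tilde q_i:=\tfrac1p\,x_i^{\mathsf T}S_i^{-1}x_i=\alpha s\tau_i+o(1+\tau_i).$$
The Sherman–Morrison formula and (2) then give
$$q_i(e)=\frac{\tilde q_i}{1+\frac pne_i\tilde q_i}=t_i\left(1+\frac{\alpha-1}{1+c\alpha\psi(s\tau_i)}\right)+o(1+t_i). \tag{8}$$
The correction to $t_i$ has the sign of $\alpha-1$ for every $i$. To find this sign, insert (8) in (7):
$$1-\Phi_n(s)=(\alpha-1)\cdot\frac1n\sum_i\frac{\varphi(t_i)}{1+c\alpha\psi(s\tau_i)}+o(1). \tag{9}$$
The average on the right lies in $(0,\varphi_\infty]$.

*Step 3: the barriers.* For nonnegative arguments,
$$u(t+o(1+t))=(1+o(1))\,u(t)\quad\text{uniformly in }t\ge0. \tag{10}$$
For $t\le1$ this is uniform continuity. For $t\ge1$ it holds because $u(t')/u(t)$ lies between $1$ and $t/t'$.

Let $s>1$. By (A) and the strict monotonicity of $\varphi\circ g^{-1}$, we have $\liminf\Phi_n(s)>1$, so (9) gives $\limsup\alpha<1$. As $\psi$ is bounded, (8) provides $\beta\in(1/s,1)$, independent of $n$, with $q_i(e)\le\beta t_i+o(1+t_i)$. By (10), for all $i$ and all large $n$,
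$$F_i(\beta e)=u(q_i(e)/\beta)\ge(1-o(1))\,e_i\ge\beta e_i .$$
Thus $\beta e$ is a lower barrier. Since $\psi$ increases, $\beta e_i\ge s^{-2}v(\tau_i)$.

For $s<1$ the inequalities are reversed. We get $\liminf\alpha>1$ and some $\beta\in(1,1/s)$ with $F(\beta e)\le\beta e$ and $\beta e_i\le s^{-2}v(\tau_i)$.

Apply Lemma 2 and let $s\to1$ from both sides along sequences. This proves the limit. Finally, in the original scaling, $v(\tau_i\gamma_n)/v(\tau_i\gamma)$ lies between $1$ and $\gamma/\gamma_n$, which gives the last assertion. ∎

### 4.3. The noise edge

We now work in the setting of Section 3. Put
$$Y=n^{-1/2}\big(MJ^{\mathsf T}V^{1/2}+G\Sigma^{1/2}\big).$$
By (6), $\|Y\|=O(1)$ and $\|n^{-1/2}XV^{1/2}-Y\|\to0$. By Theorem 1, $\|DV^{-1}-I_n\|\to0$. Hence
$$\|K-Y^{\mathsf T}Y\|\to0. \tag{11}$$

The matrix $n^{-1/2}MJ^{\mathsf T}$ has singular values $\sqrt{\ell_j}$ and right singular vectors $\mathbf s_j$. An orthogonal change of basis in $\mathbb R^p$ affects neither $K$ nor the law of $G$. We may thus take the left singular vectors to be the first $k$ coordinate vectors. Separating the first $k$ rows of $Y$ gives
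$$Y^{\mathsf T}Y=BB^{\mathsf T}+Z^{\mathsf T}Z,\qquad b_j=\sqrt{\ell_j}\,V^{1/2}\mathbf s_j+n^{-1/2}\Sigma^{1/2}G_j .$$
Here $B=[b_1,\dots,b_k]$, $G_j^{\mathsf T}$ is the $j$-th row of $G$, and $Z=n^{-1/2}G_0\Sigma^{1/2}$, where $G_0$ consists of the last $p-k$ rows of $G$. The matrices $B$ and $Z$ are independent, and $\|b_j\|_\infty=O(\sqrt{(\log n)/n})$.

Let $\sigma_+$ be the supremum of $\sigma$ on $\operatorname{supp}\mathcal T$. The next lemma is a case of results in [17, 8], for which we give a direct proof.

**Lemma 3 (Edge)** *For $x>x_+$, we have $1+cm(x)\sigma_+>0$, and (3) holds at $z=x$. Moreover, $\limsup\|Z\|^2\le x_+$.*

*Proof.* With $r=-1/(cm(z))$, equation (3) reads
$$z=cr+\int\frac{\sigma r}{r-\sigma}\,d\mathcal T. \tag{12}$$
Its imaginary part gives $\int\sigma^2|r-\sigma|^{-2}d\mathcal T\le c$. By Fatou's lemma, this bound persists for real $z>x_+$. For such $z$, $r$ ranges over an interval $(r_+,\infty)$ with $r_+\ge0$. If $r_+<\sigma_+$, integrating the bound over $r\in(r_+,\sigma_+)$ would give an infinite left side, by Tonelli's theorem. Therefore $r>r_+\ge\sigma_+$, which is the first claim, and (12) extends to $z=x$ by continuity.

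Fix $x>x_+$ and the corresponding $r$. For unit vectors $a\in\mathbb R^{p-k}$ and $b\in\mathbb R^n$, put $y=\Sigma^{1/2}b$. Compare the processes
$$a^{\mathsf T}G_0y\qquad\text{and}\qquad\|y\|\,\xi^{\mathsf T}a+\chi^{\mathsf T}y,$$
where $\xi,\chi$ are independent standard Gaussian vectors. The mean square increments of the second exceed those of the first by
$$(\|y\|-\|y'\|)^2+2(1-a^{\mathsf T}a')(\|y\|\|y'\|-y^{\mathsf T}y')\ge0 .$$
Since $\|y\|^2/r+\sum_i(1-\sigma_i/r)b_i^2=1$, Cauchy–Schwarz gives
$$\big(\|y\|\,\xi^{\mathsf T}a+\chi^{\mathsf T}y\big)^2\le r\|\xi\|^2+\sum_i\frac{\sigma_ir}{r-\sigma_i}\,\chi_i^2 .$$
By (F3), Jensen's inequality and (12),
$$(\mathbb E\|Z\|)^2\le\frac pn\,r+\frac1n\sum_i\frac{\sigma_ir}{r-\sigma_i}\longrightarrow x .$$
As $\|Z\|$ is a $\sqrt{\sigma_+/n}$-Lipschitz function of $G_0$, (F3) gives $\limsup\|Z\|^2\le x$. Let $x\downarrow x_+$. ∎

### 4.4. The resolvent

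For $x>x_+$ and large $n$, the matrix $Q(x)=(xI_n-Z^{\mathsf T}Z)^{-1}$ is positive definite and bounded. Put
$$H(x)=B^{\mathsf T}Q(x)B,\qquad h_j(x)=1+\frac{\ell_j\theta(x)-1}{x\,|m(x)|}.$$

**Lemma 4 (Resolvent)** *For deterministic unit vectors $\mathbf a$, locally uniformly in $x>x_+$,*
$$\mathbf a^{\mathsf T}Q(x)b_j=\frac{\sqrt{\ell_j}}{x}\,\mathbf a^{\mathsf T}R(x)V^{1/2}\mathbf s_j+o(1), \tag{13}$$
$$H(x)=\operatorname{diag}(h_j(x))+o(1),\qquad H'(x)=\operatorname{diag}(h_j'(x))+o(1). \tag{14}$$

*Proof.* Fix $x$, and let $z_i$ be the columns of $Z$. The Schur complement formula and Lemma 1, in dimension $p-k$, give
$$\frac1{xQ_{ii}}=1+z_i^{\mathsf T}\big(ZZ^{\mathsf T}-z_iz_i^{\mathsf T}-xI\big)^{-1}z_i=1+cm(x)\sigma_i+o(1).$$
Indeed, Lemma 3 bounds the inverses and, together with the Marčenko–Pastur law, gives $\frac1p\operatorname{tr}(ZZ^{\mathsf T}-xI)^{-1}\to m(x)$. The right side is bounded away from zero, so $Q_{ii}=R_{ii}/x+o(1)$.

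Now let $a,b\in\mathbb R^n$ be deterministic or functions of $B$. Multiplying the columns of $Z$ by independent signs $\xi_i$ preserves the law of $(B,Z)$, and leaves the norm and the diagonal of $Q$ unchanged. It turns $a^{\mathsf T}Qb$ into $\xi^{\mathsf T}A\xi$, where $A_{il}=a_iQ_{il}b_l$. The rows of $Q$ have norm at most $\|Q\|$, so $\|A\|_F\le\|a\|\|Q\|\|b\|_\infty$. By (F1),
$$a^{\mathsf T}Qb=\sum_ia_iQ_{ii}b_i+O\big(\|a\|\|b\|_\infty\log^2n\big).$$
Taking for $b$ a column of $B$, we obtain $a^{\mathsf T}Qb_j=a^{\mathsf T}Rb_j/x+o(1)$ whenever $\|a\|=O(1)$.

Take $a=\mathbf a$ or $a=b_l$, and expand. The terms linear in $G$ are centered Gaussian with variance $O(1/n)$, which proves (13). The quadratic term is $\delta_{jl}\frac1n\operatorname{tr}\Sigma R+o(1)$, by (F1) applied to the first $k$ rows of $G$. The empirical law of the $\tau_i$ in each class tends to $\mathcal T$, and $\mathbf v_l^{\mathsf T}\mathbf v_j=\delta_{jl}$. Therefore
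$$b_l^{\mathsf T}Rb_j=\delta_{jl}\int\frac{\ell_jv(t\gamma)+\sigma(t)}{1+cm(x)\sigma(t)}\,\mathcal T(dt)+o(1)=\delta_{jl}\,xh_j(x)+o(1),$$
where the last equality is (3).

Almost surely, the errors in (13) and in the first part of (14) thus tend to zero at every rational $x>x_+$. Their first two derivatives are bounded on compact sets, uniformly for large $n$. By the Arzelà–Ascoli theorem, these errors and their first derivatives tend to zero locally uniformly. ∎

### 4.5. Eigenvalues and eigenvectors

*Proof of Theorem 2.* By (11), it suffices to consider $Y^{\mathsf T}Y$. For $x>x_+$,
$$Q^{1/2}(Y^{\mathsf T}Y-xI_n)Q^{1/2}=Q^{1/2}BB^{\mathsf T}Q^{1/2}-I_n .$$
By Sylvester's law of inertia, $Y^{\mathsf T}Y$ has as many eigenvalues above $x$ as $H(x)$ has above $1$. By (14), the $j$-th largest eigenvalue of $H(x)$, for $j\le k$, is $h_j(x)+o(1)$. Moreover, $h_j(x)-1$ is a fixed positive multiple of $\ell_j\theta(x)-1$.

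Consider any subsequence along which $\ell_j\to\ell$. Eventually, $\lambda_j(Y^{\mathsf T}Y)\le x$ if $x>\rho(\ell)$, and $\lambda_j(Y^{\mathsf T}Y)>x$ if $x_+<x<\rho(\ell)$. Also $\lambda_j(Y^{\mathsf T}Y)\ge\lambda_j(Z^{\mathsf T}Z)\ge x_+-o(1)$, because $x_+\in\operatorname{supp}\mathcal K$. Hence $\lambda_j\to\rho(\ell)$ along this subsequence. Since $\rho$ is continuous, $\lambda_j-\rho(\ell_j)\to0$. Items 1 and 2 follow from the definition of $\rho$. ∎

*Proof of Theorem 3.* For $j\in\mathcal I$, put $\rho_j=\rho(\ell_j)$ and
$$y_j=Q(\rho_j)\,b_j .$$
The $\rho_j$ stay in a compact subset of $(x_+,\infty)$, and $h_j(\rho_j)=1$. The vector $(Y^{\mathsf T}Y-\rho_jI_n)y_j$ is the $j$-th column of $B(H(\rho_j)-I_k)$. By (11) and (14),
$$\|(K-\rho_jI_n)y_j\|\to0 .$$
By Theorem 2, the eigenvalues $\lambda_l$ with $l\notin\mathcal I$ stay away from $\rho_j$. It follows that $\|y_j-\Pi y_j\|\to0$.

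For $j,l\in\mathcal I$, the resolvent identity and (14) give
$$y_j^{\mathsf T}y_l=-\int_0^1H'_{jl}\big(\rho_j+t(\rho_l-\rho_j)\big)\,dt=-\delta_{jl}\,h_j'(\rho_j)+o(1).$$
Since $\ell_j\theta(\rho_j)=1$,
$$-h_j'(\rho_j)=\frac{\ell_j\theta'(\rho_j)}{\rho_jm(\rho_j)}=\frac{\ell_j}{\rho_j^2\,\zeta(\rho_j)},$$
which stays away from zero. The $|\mathcal I|$ vectors $\hat y_j=y_j/\|y_j\|$ are thus asymptotically orthonormal and lie within $o(1)$ of the range of $\Pi$, which has dimension $|\mathcal I|$. Hence
$$\Big\|\Pi-\sum_{j\in\mathcal I}\hat y_j\hat y_j^{\mathsf T}\Big\|\to0 .$$
By (13), and because $\lambda_j-\rho_j\to0$,
$$\mathbf a^{\mathsf T}\hat y_j=\sqrt{\zeta(\rho_j)}\,\mathbf a^{\mathsf T}R(\rho_j)V^{1/2}\mathbf s_j+o(1)=\mathbf a^{\mathsf T}\bar{\mathbf u}_j+o(1).$$
This proves (4).

For (5), take $\mathbf a,\mathbf a'$ among the columns of $JN^{-1/2}$. The matrix $N^{-1/2}J^{\mathsf T}R(x)V^{1/2}JN^{-1/2}$ is diagonal, and its entries are the class averages of $\sqrt{v(\tau_i\gamma)}/(1+cm(x)\sigma_i)$. They converge to the corresponding integral against $\mathcal T$, locally uniformly in $x$ by equicontinuity. ∎

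The following remark justifies the last item of Remark 1 and is not used in the proofs.

**Remark 2 (Condition (A) cannot be dropped)** Take $k=1$, $\|\mu_1\|=1$, $C=I_p$, $u(t)=2/(1+t)$, $n=2r+1$ and $p=\lfloor n/4\rfloor$. Let $\tau_{i+1}\le2^{-i}\tau_i$. Since $\varphi=2-u$, the equation for $\gamma_n$ is $\sum_iv(\tau_i\gamma_n)=n$. For fixed $t>0$, we have $\sum_iv(t\tau_i/\tau_{r+1})=2r+v(t)+o(1)$. Therefore $v(\tau_{r+1}\gamma_n)\to1$ and $v(\tau_n\gamma_n)\to2$, and the additive conclusion of Theorem 1 would force $d_n/d_{r+1}\to2$ in probability.

Suppose for a moment that $\tau_{r+1}=\dots=\tau_n=0$. For this $u$, Kent and Tyler [18] show that (1) has a solution if every subspace of dimension $j<p$ contains a fraction less than $\frac12+\frac j{2p}$ of the data. Here that fraction is almost surely at most $(r+j)/n$, so a solution $d^0$ exists, and $d^0_{r+1}=d^0_n$. The vectors $d^0/1.1$ and $1.1\,d^0$ are strict barriers, and they remain so when $\tau_{r+1},\dots,\tau_n$ are small enough. Choosing each $\tau_{r+1}$ small enough in terms of $\tau_1,\dots,\tau_r$, Lemma 2 gives $\mathbb P(d_n/d_{r+1}\le1.21)\ge1/2$ for all large $r$. The conclusion of Theorem 1 therefore fails for this sequence.

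## 5. CONCLUDING REMARKS

The robust part of the problem comes down to the sign of one scalar. By (8), the direction in which the fixed-point map moves every trial weight is set by $\alpha-1$, and the trace identity (7) determines that sign. The margin is uniform because $\psi$ is bounded, which is why the tail of $\mathcal T$ plays no role. Tyler's function $u(t)=1/t$ lies outside the hypotheses of [1] and of this article. There $\varphi$ is constant, so (7) rules out strict barriers, and a different argument is needed, such as that of [6].
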